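# Shrinking Can Nearly Square the Iteration Count of Coordinate Descent for L1-regularized Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The coordinate descent method CDN of Yuan et al. (2010) uses a shrinking heuristic. Features that look inactive are dropped, and the software restores them once the reduced problem meets the stopping tolerance $\epsilon$. We determine the worst-case cost of this procedure at high accuracy, in exact arithmetic, up to logarithmic factors in the number $n$ of features.

Suppose that the loss is smooth and is strongly convex on the initial level set, with coordinate descent condition number $\kappa$. Without shrinking, CDN stops within $K=O(\kappa\log^2(2n)\log(2n\kappa/\epsilon))$ passes. We show that with shrinking it stops within $K^2$ passes, and that the square is necessary. For every sufficiently large $\kappa$ and every $\epsilon\le\kappa^{-5}$, we construct real-valued data with $n=\Theta(\kappa\log(1/\epsilon))$ features on which CDN takes $O(n\log^2 n)$ passes without shrinking and $\Omega(n^2)$ passes with it. The lower bound holds for logistic regression and L2-loss support vector machines, under every choice of the update orders. The slowdown is the same if coordinate updates are counted instead of passes.

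**Keywords:** L1 regularization, coordinate descent, shrinking, lower bounds, logistic regression, support vector machines

## 1. Introduction

A sparse linear classifier is often trained from data $(\boldsymbol x_i,y_i)\in R^n\times\{-1,+1\}$, $i=1,\dots,l$, by solving

$$\min_{\boldsymbol w}\quad f(\boldsymbol w)\equiv\|\boldsymbol w\|_1+L(\boldsymbol w),\qquad L(\boldsymbol w)\equiv C\sum_{i=1}^l\phi(y_i\boldsymbol w^T\boldsymbol x_i),\tag{1}$$

where $C>0$. Logistic regression uses $\phi(t)=\log(1+e^{-t})$, and the L2-loss support vector machine (SVM) uses $\phi(t)=\max(1-t,0)^2$.

Yuan et al. (2010) compared many solvers for (1) and found their coordinate descent method CDN particularly effective on document data. They also showed that it converges linearly when $L$ is strictly convex. The implementation that they tested has a further ingredient, called shrinking, which this guarantee does not cover. It removes a feature whose weight is zero and whose partial derivative lies sufficiently far inside $(-1,1)$. Their Theorem 1 motivates the rule by showing that non-degenerate zeros of the solution eventually stay at zero. It does not say what removing the wrong features can cost.

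We ask whether the iteration bound of CDN survives shrinking, and show that it does not.

### 1.1 Summary of Results

We assume that $L$ is smooth and is strongly convex on the initial level set. The condition number $\kappa$ is defined in Section 3.2. For large $\kappa$ and $\epsilon\le\kappa^{-5}$, our bounds on the worst-case number of passes are as follows, where $\tilde O$ hides powers of $\log n$.

| Method | Upper bound | Lower bound |
|---|---|---|
| CDN without shrinking | $\tilde O(\kappa\log(1/\epsilon))$ | |
| CDN with shrinking | $\tilde O(\kappa^2\log^2(1/\epsilon))$ | $\Omega(\kappa^2\log^2(1/\epsilon))$ |

The first row follows known arguments. The main result is the lower bound, in which both factors are squared. The data that attain it have $n=\Theta(\kappa\log(1/\epsilon))$ features and $2n$ instances. On these data, shrinking multiplies the number of coordinate updates by $\Omega(n/\log^2 n)$. The bound holds for every sequence of update orders, so it includes the random permutations recommended by Yuan et al. (2010).

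### 1.2 Organization and Notation

Section 2 reviews related work. Section 3 specifies the algorithm and gives the upper bounds, and Section 4 constructs the hard data. Section 5 discusses the scope of the results. Technical proofs are in the appendices. We use the following indices.

| Symbol | Meaning |
|---|---|
| $j$ | a feature |
| $k$ | a pass (outer iteration) |
| $r$ | a round, that is, the passes between two restorations of the features |
| $s$ | a stage of the construction |

The symbol $\|\cdot\|$ denotes the 2-norm or the spectral norm, and $[t]_+\equiv\max(t,0)$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 2. A Survey of Related Results

### 2.1 Shrinking and Its Alternatives

Joachims (1998) introduced shrinking for kernel SVMs. Variants appear in LIBSVM (Chang and Lin, 2011) and in dual coordinate descent (Hsieh et al., 2008). The usual justification is that inactive variables are identified after finitely many steps. Nutini et al. (2017) and Klopfenstein et al. (2020) give general identification results for coordinate descent, but these concern iterations that keep all variables.

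Safe rules (El Ghaoui et al., 2012; Fercoq et al., 2015) discard only features that are certified to be zero. Johnson and Guestrin (2015) choose working sets so as to guarantee progress. Both approaches replace the heuristic by a different rule. We know of no earlier matching bounds for the heuristic itself.

### 2.2 Complexity of Cyclic Coordinate Descent

Tseng and Yun (2009) analyzed the line search used by CDN, and Beck and Tetruashvili (2013) gave explicit rates for cyclic methods. For quadratic losses, Sun and Hong (2015) and Li et al. (2016) reduced the explicit dependence on $n$ to $\log^2n$ through triangular truncation. Our bound without shrinking follows these works and uses the classical halving argument for that truncation (see Kwapień and Pełczyński, 1970).

Sun and Ye (2016) proved lower bounds that separate cyclic from randomized updates. Their slowdown is caused by the order, whereas ours occurs for all orders.

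Our construction borrows two ideas. Chains in which each variable unlocks the next are standard in lower bounds (Nesterov, 2003). Sign sequences with a small Fourier transform are due to Shapiro (1951) and Rudin (1959).

## 3. CDN with Shrinking

### 3.1 The Algorithm

The violation of the optimality condition at feature $j$ is

$$v_j(\boldsymbol w)\equiv\min\{|\nabla_jL(\boldsymbol w)+\xi| : \xi\in\partial|w_j|\}.$$

To update $w_j$, CDN takes the second derivative $D$ of $L$ in that coordinate. For L2 loss, it takes the generalized second derivative with a small positive floor. It then computes

$$d=\arg\min_\zeta\ \ell(\zeta)+\tfrac12D\zeta^2,\qquad\ell(\zeta)\equiv\nabla_jL(\boldsymbol w)\zeta+|w_j+\zeta|-|w_j|.\tag{2}$$

It adds $td$ to $w_j$, where $t$ is the first of $1,\frac12,\frac14,\dots$ for which the change in $f$ is at most $0.01\,t\,\ell(d)$. These are the line search constants of Yuan et al. (2010).

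**Algorithm 1** CDN with shrinking

1. Given $\epsilon\in(0,1)$, set $\boldsymbol w=\boldsymbol 0$, $A=\{1,\dots,n\}$ and $M=\infty$.
2. For $k=1,2,\dots$ (passes)
   - Visit each $j\in A$ once, in any order, and record $v_j(\boldsymbol w)$. If
   $$w_j=0\quad\text{and}\quad-1+M<\nabla_jL(\boldsymbol w)<1-M,\tag{3}$$
   remove $j$ from $A$. Otherwise, update $w_j$ as above.
   - Let $V_k$ be the largest violation recorded in this pass, or zero if there was no visit.
   - If $V_k>\epsilon V_1$, set $M=V_k/l$.
   - Otherwise, stop if $A=\{1,\dots,n\}$. If $A$ is smaller, reset $A=\{1,\dots,n\}$ and $M=\infty$.

The test (3) and its threshold are those of Yuan et al. (2010, Equation (32)). That paper leaves the stopping and restoring steps to its software LIBLINEAR (Fan et al., 2008), on which the last line is modelled. Our theorems refer to Algorithm 1 as written, in exact arithmetic and with no cap on the iterations.

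The resets divide the passes into *rounds*. CDN without shrinking is obtained by keeping $M=\infty$.

### 3.2 Upper Bounds

**Assumption 1** *The gradient $\nabla L$ is $\Lambda$-Lipschitz. On the level set $S\equiv\{\boldsymbol w: f(\boldsymbol w)\le f(\boldsymbol 0)\}$, the function $L$ is $\mu$-strongly convex and the values $D$ in (2) lie in $[h,\Lambda]$, where $\mu,h>0$. Moreover, $\Lambda^2/(h\mu)\le\kappa$.*

In our hard data $\Lambda/h=O(1)$, so $\Lambda^2/(h\mu)$ is the ordinary condition number up to a constant. Appendix A proves the following result.

**Theorem 1** *Under Assumption 1, there is a number $K=O\big(\kappa\log^2(2n)\log(2n\kappa/\epsilon)\big)$ such that the following hold for all update orders.*

1. *CDN without shrinking stops within $K$ passes.*
2. *Algorithm 1 stops within $K$ rounds of at most $K$ passes each.*
3. *The bound on the number of rounds remains valid if additional resets are made after any passes.*

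## 4. A Nearly Matching Lower Bound

**Theorem 2** *There is an absolute constant $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $0<\epsilon\le\kappa^{-5}$ and $C>0$, and take either logistic or L2 loss. There is a data set that satisfies Assumption 1, with $n=\Theta(\kappa\log(1/\epsilon))$ and $l=2n$, on which, for all update orders,*

1. *CDN without shrinking makes $O(n\log^2n)$ passes and $O(n^2\log^2n)$ visits;*
2. *Algorithm 1 makes $\Omega(n^2)$ passes and $\Omega(n^3)$ visits.*

The data matrix has no zero entries, so all features are equally expensive to visit.

### 4.1 Reduction to a Quadratic Program

Let $Q(\boldsymbol z)$ be a strictly convex quadratic on $R^n$ with Hessian $H$. Suppose that $H_{jj}\ge1$ for all $j$ and that $Q\ge0$ on the nonnegative orthant. We write $\boldsymbol p$ for the displacement made by a pass.

An *ideal run* for $Q$ is a finite sequence of rounds that obeys the following rules.

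- **(R1)** The run starts at $\boldsymbol z=\boldsymbol 0$, and each round starts with all variables active. A pass visits each active variable once, in any order, and minimizes $Q$ over that variable on $[0,\infty)$.
- **(R2)** A visit may remove variable $j$ only if $z_j=0$, $\nabla_jQ\ge0$, and the pass is not the first of its round.
- **(R3)** Let $\boldsymbol p^1,\boldsymbol p^2$ be the first two displacements of a round. Suppose that the visit to $j$ in the second pass leaves $z_j=0$ and $\nabla_jQ>0$. If a visit in the third pass finds $\nabla_jQ>3\|H\|(\|\boldsymbol p^1\|+\|\boldsymbol p^2\|)/n$, then $j$ is removed.
- **(R4)** The last pass of each round has $\|\boldsymbol p\|\le\epsilon\|H\|\sqrt{2nQ(\boldsymbol 0)}$. The last round removes no variable.

Appendix B shows that it suffices to study such runs.

**Lemma 3** *Suppose that every ideal run for $Q$ makes at least $W$ visits. For either loss and any $C>0$, there is a data set with $n$ features, $2n$ instances and no zero entries on which every run of Algorithm 1 makes at least $W$ visits. It satisfies Assumption 1 with $\Lambda/h\le2\|H\|$ and $\Lambda/\mu\le2\|H\|/\lambda_{\min}(H)$.*

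### 4.2 The Construction

The quadratic consists of many *cells*, each of which must drift slowly from zero to a large value. A cell cannot drift if either of two variables, its *gates*, has been removed. When one cell completes its drift, it loads a *trigger*. At the next reset the trigger jumps and briefly pushes one gate of every waiting cell to zero, except in the cell next in line. Shrinking removes these gates, so the round advances only one cell.

Let $q$ be a sufficiently large power of two, and let $\epsilon\le q^{-5}$. Put

$$\gamma=10^{-4},\quad\rho=100^{-1/q},\quad\eta=\frac{10^{-11}}q,\quad N=\Big\lfloor\frac q{16}\log_{10}\frac1\epsilon\Big\rfloor,\quad n=5N.$$

Then $\rho^{2q}=\gamma$, $\rho^{2N}\ge\epsilon^{1/4}$ and $N\ge3q$.

We need signs $\chi_1,\dots,\chi_q\in\{-1,+1\}$ with

$$\Big|\sum_{i=1}^q\chi_i\zeta^i\Big|\le\sqrt{2q}\qquad\text{for all complex }|\zeta|\le1.\tag{4}$$

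The Rudin–Shapiro polynomials provide them. Start from $P_0=R_0=1$, and let $P_{m+1}=P_m+\zeta^{2^m}R_m$ and $R_{m+1}=P_m-\zeta^{2^m}R_m$. Then $|P_m|^2+|R_m|^2=2^{m+1}$ on the unit circle. By the maximum principle, the coefficients of $P_{\log_2q}$ satisfy (4).

Stage $s\in\{1,\dots,N\}$ has gates $a_s,b_s$, *followers* $a'_s,b'_s$, and a trigger $g_s$. The gates and followers form cell $s$. These five symbols denote rescaled variables. The corresponding entries of $\boldsymbol z$ are

$$\rho^sa_s,\quad\rho^sb_s,\quad\rho^sa'_s,\quad\rho^sb'_s,\quad\rho^s\sqrt{\gamma/\eta}\,g_s.$$

Norms, $\nabla Q$ and $H$ always refer to $\boldsymbol z$. Define

$$e_s\equiv1-\eta(a_s+b_s),\qquad u_s\equiv200\sum_{i=1}^q\chi_ig_{s-i},$$

with $e_s=g_s=0$ for $s\le0$. Our quadratic is

$$\begin{aligned}Q\equiv\frac12\sum_{s=1}^N\rho^{2s}\Big[&9(a_s-a'_s)^2+9(b_s-b'_s)^2+(a_s-b_s-u_s)^2\\&+\frac1\eta(e_s-2e_{s-q})^2+\frac\gamma\eta\big((g_s+e_{s-1}-e_s)^2+g_s\big)\Big].\end{aligned}\tag{5}$$

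Its minimum on the orthant is zero. It is attained when all triggers vanish and all cell variables equal $1/(2\eta)$. Hence every removal of a gate is a mistake.

Each trigger acts on $q$ cells, which threatens the conditioning of $Q$. The signs $\chi_i$ prevent this, and a cell has two gates so that a push of either sign blocks it. Appendix C proves the following estimates.

**Lemma 4** *We have $H_{jj}\ge1$, $\|H\|=O(1)$, $\lambda_{\min}(H)=\Omega(1/q)$ and $Q(\boldsymbol 0)=O(q^2)$.*

### 4.3 Behavior of One Round

Let $\omega_i\equiv0.1\cdot4^{-i/q}$ and $\epsilon_0\equiv\rho^{2N}/n$. The box $B_r$ consists of the points at which $0\le g_r\le1$, all other triggers vanish, and each variable $y$ of cell $s$ satisfies

$$\begin{cases}|1-2\eta y|\le\omega_{r-s}&\text{if }s<r,\\0\le2\eta y\le1.1&\text{if }s=r,\\0\le y\le210&\text{if }r<s\le r+q,\\y=0&\text{if }s>r+q.\end{cases}$$

We call a point of $B_r$ *$r$-ready* if

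- $g_r=0$ and all variables of the cells $s\ge r$ are at most 2;
- in each cell $s<r$, the four variables differ by at most 2 and have $|\nabla_jQ|\le\epsilon_0$.

The origin is 1-ready. The next two lemmas are proved in Appendices D and E.

**Lemma 5** *Let $r\le N/3$, and suppose that a round of an ideal run starts at an $r$-ready point. The round stays in $B_r$ and ends at an $(r+1)$-ready point. It removes a gate from each of the cells $r+1,\dots,r+q$, and removes nothing from the cells $1,\dots,r$.*

**Lemma 6** *The round in Lemma 5 has $\Omega(N)$ passes.*

### 4.4 Proof of Theorem 2

By Lemma 5 and (R4), every ideal run contains rounds $r=1,\dots,\lfloor N/3\rfloor$. Round $r$ has $\Omega(N)$ passes, each with at least $4r$ visits. The run therefore makes $\Omega(n^3)$ visits.

By Lemma 4, $4\|H\|^2/\lambda_{\min}(H)\le c_0q$ for an absolute constant $c_0\ge1$. Choose $q$ as the largest power of two not exceeding $\kappa/c_0$. Then $\epsilon\le q^{-5}$ and $n=\Theta(\kappa\log(1/\epsilon))$. Lemma 3 gives data that satisfy Assumption 1 and force $\Omega(n^3)$ visits. Since a pass has at most $n$ visits, there are $\Omega(n^2)$ passes.

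Finally, $\log(2n\kappa/\epsilon)=O(\log(1/\epsilon))$ for these parameters. Theorem 1 thus gives $O(n\log^2n)$ passes without shrinking. ∎

## 5. Discussions and Conclusions

Under Assumption 1, the worst case of Algorithm 1 is $\kappa^2\log^2(1/\epsilon)$ passes, up to powers of $\log n$, when $\kappa$ is large and $\epsilon\le\kappa^{-5}$. Even for a fixed large $\kappa$, no bound of the form $\mathrm{polylog}(n)\log(1/\epsilon)$ is possible. The lower bound also holds if the stopping test uses the sum of the violations, because that test leads to (R4) as well.

The loss comes from solving every reduced problem to the final tolerance, and part 3 of Theorem 1 suggests a safeguard. Fix $m>1$, and reset after any pass by which the current round has made $mn$ visits. The total is then at most $(m+1)nK$ visits, which is within a factor $m+1$ of the bound without shrinking.

Our data are artificial. They have real entries of both signs and a dense solution, and the constants are very large. The result limits what can be proved for shrinking in general and does not contradict its observed benefit on documents. We leave open the exact powers of $\log n$, the case of loose tolerances, and the worst case without strong convexity.

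## Appendix A. Proof of Theorem 1

**One visit.** Let $\zeta=td$ be the step of a visit. Let $v$ and $v^+$ be the violations of that feature before and after it. We claim that

$$\text{the decrease of }f\text{ lies in }[\,0.01h\zeta^2,\ v^2/h\,],\qquad v^+\le4\Lambda|\zeta|.\tag{6}$$

A removal has $\zeta=v=v^+=0$, so consider an update. By (2), $-Dd\in\partial\ell(d)$, and hence $-v|d|\le\ell(d)\le-Dd^2$. The line search now gives the lower bound on the decrease. By convexity, the decrease is at most $v|\zeta|\le v^2/h$.

If $t=1$, then $\ell$ has a subgradient of size at most $\Lambda|\zeta|$ at $\zeta$. If $t<1$, the step $2\zeta$ was rejected, so

$$\ell(2\zeta)+2\Lambda\zeta^2>0.01\cdot2t\,\ell(d)\ge0.01\,\ell(2\zeta).$$

The function $\ell$ is convex and decreases from $0$ to $d$. Any $\xi\in\partial\ell(\zeta)$ therefore satisfies

$$|\xi\zeta|\le-\ell(\zeta)\le-\ell(2\zeta)\le3\Lambda\zeta^2.$$

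The step changes $\nabla_jL$ by at most $\Lambda|\zeta|$, which proves (6).

Let $\boldsymbol p^k$ be the displacement of pass $k$. By (6), a feature that is visited in both passes $k-1$ and $k$ records in pass $k$ a violation of at most

$$5\Lambda(\|\boldsymbol p^{k-1}\|+\|\boldsymbol p^k\|).\tag{7}$$

**One pass.** Consider $m$ consecutive visits to distinct features, with displacement $\boldsymbol p$. For each visited $j$, take the change of $\nabla_jL$ from just after its visit to the end of the sequence. We claim that the vector of these changes has norm at most $\lceil\log_2m\rceil\Lambda\|\boldsymbol p\|$.

For $m=1$ the vector is zero. For $m>1$, split the visits into two halves. The vector is the concatenation of the corresponding vectors for the halves, plus a subvector of the gradient change over the second half. The latter has norm at most $\Lambda\|\boldsymbol p\|$. The two halves have orthogonal displacements, so the claim follows by induction.

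Now let a pass start with the set $A$ and lead from $\boldsymbol w$ to $\boldsymbol w^+$. Let $f_A^*$ be the minimum of $f$ over vectors supported on $A$. It is attained in $S$. The violations on $A$ at $\boldsymbol w^+$ have 2-norm at most $(4+\lceil\log_2n\rceil)\Lambda\|\boldsymbol p\|$. Strong convexity and (6) give

$$f(\boldsymbol w^+)-f_A^*\le\Gamma\,(f(\boldsymbol w)-f(\boldsymbol w^+)),\qquad\Gamma\equiv50\kappa(4+\lceil\log_2n\rceil)^2.\tag{8}$$

Thus the pass multiplies $f-f^*_A$ by at most $\vartheta\equiv\Gamma/(1+\Gamma)$. Within a round, $A$ only shrinks, so $f^*_A$ cannot decrease. The first pass of a round has $f^*_A=f^*\equiv\min f$.

**Counting.** Applying (6) and (8) to the first pass gives $f(\boldsymbol 0)-f^*\le(1+\Gamma)nV_1^2/h$. Put

$$m\equiv\Big\lceil(1+\Gamma)\log\frac{10^4\kappa^2n(1+\Gamma)}{\epsilon^2}\Big\rceil,\qquad\Phi\equiv\vartheta^m(f(\boldsymbol 0)-f^*),\qquad K\equiv m+2.$$

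Since $\Lambda/h\le\kappa$, we have $100\Lambda\sqrt{\Phi/h}\le\epsilon V_1$.

After $m$ passes of a round, the remaining decrease in that round is at most $\Phi$. Its later displacements then have norm at most $10\sqrt{\Phi/h}$. By (7), the round ends no later than its pass $K$. This also proves part 1, where there is only one round.

After $m$ rounds, however they were ended, $f-f^*\le\Phi$. Consider the first pass of round $K$. Features visited in the preceding pass have violations at most $\epsilon V_1$, by (7). Any other feature is at zero. If its violation is $v$, moving it by $v/\Lambda$ would decrease $f$ by at least $v^2/(2\Lambda)$. Hence $v\le\sqrt{2\Lambda\Phi}\le\epsilon V_1$. The first pass of a round removes nothing, so the algorithm stops. ∎

## Appendix B. Proof of Lemma 3

**The data.** Choose a square matrix $G$ with $G^TG=H$ and no zero entries, for example a generic rotation of $H^{1/2}$. Denote its rows by $G_i$. Let $\lambda$ be four times the maximum of $\|\nabla Q\|_\infty$ on the ellipsoid $\mathcal E\equiv\{\boldsymbol z:Q(\boldsymbol z)\le Q(\boldsymbol 0)+1\}$. Define $\boldsymbol c$ by

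$$\frac{\phi'(0)}{\phi''(0)}G^T\boldsymbol c=\nabla Q(\boldsymbol 0)-\lambda\boldsymbol 1.$$

For a small $\theta>0$, take for each $i$ the two instances

$$\frac{1\pm\theta c_i}{2C\phi''(0)\lambda\theta}\,G_i^T\qquad\text{with labels }\pm1.$$

Substitute $\boldsymbol w=2C\phi''(0)\lambda\theta^2\boldsymbol z$. Up to a positive factor and an additive constant, $f$ becomes $\lambda\|\boldsymbol z\|_1+L_\theta(\boldsymbol z)$, where

$$L_\theta(\boldsymbol z)=Q(\boldsymbol 0)+\sum_i\frac{\phi(\theta(1+\theta c_i)G_i\boldsymbol z)+\phi(-\theta(1-\theta c_i)G_i\boldsymbol z)-2\phi(0)}{2\phi''(0)\theta^2}.$$

Moreover, $\nabla L(\boldsymbol w)=\nabla L_\theta(\boldsymbol z)/\lambda$.

Both losses are smooth near zero. As $\theta\to0$, the function $L_\theta$ therefore converges to $Q(\boldsymbol z)-\lambda\boldsymbol 1^T\boldsymbol z$, with two derivatives, uniformly on compact sets. For small $\theta$, the rescaled objective exceeds its value at $\boldsymbol 0$ everywhere on the boundary of $\mathcal E$. By convexity, its level set lies in $\mathcal E$.

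For both losses, $\phi'$ is globally $\phi''(0)$-Lipschitz, so $\nabla L_\theta$ is $(1+o(1))\|H\|$-Lipschitz. The stated bounds on $\Lambda/h$ and $\Lambda/\mu$ follow, because these ratios do not depend on the scaling. The floor on $D$ is inactive for small $\theta$.

**The updates.** On the level set, $|\nabla_jL+1|\le\frac12$ for small $\theta$. If $w_j\ge0$, then (2) gives

$$w_j+d=[\,w_j-(\nabla_jL+1)/D\,]_+.\tag{9}$$

The second derivative varies by a factor $1+o(1)$ along this step. Since $\ell(d)\le-Dd^2$, the step changes $f$ by at most $(\frac12-o(1))\ell(d)$, so $t=1$ is accepted. All iterates are thus nonnegative, and all violations are at most $\frac12$. The test (3) reduces to $w_j=0$ and $\nabla_jL+1>M$.

**The limit.** Suppose that, for a sequence $\theta\to0$, some run makes fewer than $W$ visits. Such runs have only finitely many patterns of orders, removals and resets. Pass to a subsequence with a single pattern. By (9) and induction over the visits, the iterates in $\boldsymbol z$ converge to those of exact coordinate minimization of $Q$ with that pattern. The limit satisfies (R1) and (R2).

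In the situation of (R3), the quantity inside $[\cdot]_+$ in the second pass has a negative limit in the $\boldsymbol z$ scale. The variable is therefore exactly zero for small $\theta$. By (7) and $l=2n$, the threshold in the third pass satisfies

$$\limsup\lambda M\le\frac{5\|H\|(\|\boldsymbol p^1\|+\|\boldsymbol p^2\|)}{2n}.$$

Since $\lambda(\nabla_jL+1)\to\nabla_jQ$, the variable is removed. This proves (R3).

For (R4), measure steps and violations in the $\boldsymbol z$ scale. In the first pass of the run, each violation is $D$ times the step. The limit $\boldsymbol p^{\rm first}$ of that displacement has $\|\boldsymbol p^{\rm first}\|^2\le2Q(\boldsymbol 0)$. In the last pass of a round, each step is at most its violation divided by $D\ge1-o(1)$. In the limit, that pass has

$$\|\boldsymbol p\|\le\sqrt n\,\epsilon\|H\|\,\|\boldsymbol p^{\rm first}\|.$$

The same bound results if the stopping test uses sums of violations.

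The limit is therefore an ideal run with fewer than $W$ visits, which is a contradiction. ∎

## Appendix C. Proof of Lemma 4

Split $\boldsymbol z$ into the blocks $\boldsymbol z_a,\boldsymbol z_b,\boldsymbol z_{a'},\boldsymbol z_{b'},\boldsymbol z_g\in R^N$. Let $J$ be the lower shift matrix, and put $\boldsymbol\sigma\equiv\boldsymbol z_a+\boldsymbol z_b$. From (5),

$$\begin{aligned}\boldsymbol z^TH\boldsymbol z={}&9\|\boldsymbol z_a-\boldsymbol z_{a'}\|^2+9\|\boldsymbol z_b-\boldsymbol z_{b'}\|^2+\|\boldsymbol z_a-\boldsymbol z_b-T\boldsymbol z_g\|^2\\&+\eta\|(I-0.02J^q)\boldsymbol\sigma\|^2+\|\boldsymbol z_g+\sqrt{\gamma\eta}\,(I-\rho J)\boldsymbol\sigma\|^2,\end{aligned}\tag{10}$$

where $T=200\sqrt{\eta/\gamma}\sum_i\chi_i(\rho J)^i$.

The norm of a Toeplitz matrix is at most the maximum modulus of its symbol. Hence (4) gives $\|T\|\le200\sqrt{2q\eta/\gamma}<0.1$. It follows that $\|H\|=O(1)$, and $H_{jj}\ge1$ can be read from (10).

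Suppose that $\boldsymbol z^TH\boldsymbol z\le1$. The fourth term of (10) gives $\|\boldsymbol\sigma\|=O(\eta^{-1/2})$. The fifth then gives $\|\boldsymbol z_g\|=O(1)$. The first three now bound $\|\boldsymbol z_a-\boldsymbol z_b\|$, $\|\boldsymbol z_a-\boldsymbol z_{a'}\|$ and $\|\boldsymbol z_b-\boldsymbol z_{b'}\|$ by $O(1)$. Therefore $\|\boldsymbol z\|^2=O(q)$.

Finally, $Q(\boldsymbol 0)\le\eta^{-1}\sum_s\rho^{2s}=O(q^2)$. ∎

## Appendix D. Proof of Lemma 5

For a cell variable $y$ of stage $s$, let $\partial_y$ denote its entry of $\nabla Q$ divided by $\rho^s$. For $g_s$, divide by $\rho^s\sqrt{\gamma/\eta}$ instead. Differentiating (5) gives

$$\begin{aligned}\partial_{a_s}&=9(a_s-a'_s)+(a_s-b_s-u_s)-F_s,&\partial_{a'_s}&=9(a'_s-a_s),\\\partial_{b_s}&=9(b_s-b'_s)-(a_s-b_s-u_s)-F_s,&\partial_{b'_s}&=9(b'_s-b_s),\\\partial_{g_s}&=g_s+e_{s-1}-e_s+\tfrac12-\delta_s,\end{aligned}\tag{11}$$

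where

$$\begin{aligned}F_s={}&(e_s-2e_{s-q})-2\gamma(e_{s+q}-2e_s)\\&-\gamma(g_s+e_{s-1}-e_s)+\gamma\rho^2(g_{s+1}+e_s-e_{s+1}),\\\delta_s={}&\frac{200\eta}\gamma\sum_{i=1}^q\rho^{2i}\chi_i(a_{s+i}-b_{s+i}-u_{s+i}).\end{aligned}\tag{12}$$

Terms that come from stages beyond $N$ are omitted. The violation of variable $j$ is $|\nabla_jQ|$ if $z_j>0$, and $[-\nabla_jQ]_+$ if $z_j=0$. We call the cells $r+1,\dots,r+q$ *waiting*.

### D.1 Updates from a Point of $B_r$

On $B_r$ we have

$$|e_s|\le\omega_{r-s}\ \ (s<r),\qquad-0.1\le e_r\le1,\qquad0.999\le e_s\le1\ \ (s>r).$$

Also, $u_s=200\chi_{s-r}g_r$ in waiting cells, and $u_s=0$ elsewhere. The three terms of $F_s$ that contain $\gamma$ total at most $12\gamma$ in absolute value. Thus $|F_s|\le1.3$ for all $s$, and $F_s<0$ for $s>r+q$.

Because $200q\eta/\gamma=2\cdot10^{-5}$, we have $|\delta_s|\le0.01$ whenever $|a-b-u|\le410$ in all cells after $s$. On $B_r$ this holds for every $s\ge r$.

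These estimates and (11) have the following consequences for one update.

- A follower becomes equal to its gate.
- The cells $s>r+q$ and the triggers $s>r+1$ remain zero.
- The trigger $g_r$ remains at most 1, because $\partial_{g_r}>0$ at $g_r=1$.
- In a waiting cell, the new value of a gate satisfies

$$a_s^{\rm new}\le\tfrac1{10}[9a'_s+b_s+u_s+1.3]_+,\qquad b_s^{\rm new}\le\tfrac1{10}[9b'_s+a_s-u_s+1.3]_+.\tag{13}$$

To obtain (13), evaluate the derivative with the gate set to zero, and note that it increases with slope at least 10.

For $s\le r$, write $F_s=c(e_s-\bar e_s)$, where $c=1+5\gamma+\gamma\rho^2$ and

$$c\,\bar e_s=2e_{s-q}+2\gamma e_{s+q}+\gamma(g_s+e_{s-1})+\gamma\rho^2(e_{s+1}-g_{s+1}).$$

The first term has absolute value at most $\omega_{r-s}/2$. If $r-s\le q$, the others total at most $6\gamma$, while $\omega_{r-s}\ge0.025$. If $r-s>q$, they total at most $16\gamma\omega_{r-s}$. In both cases,

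$$|\bar e_s|\le0.75\,\omega_{r-s}.\tag{14}$$

Solving $\partial_{a_s}=0$ gives

$$a_s^{\rm new}=\frac{9a'_s+(1-c\eta)b_s+2c\eta\,\bar y_s}{10+c\eta},\qquad\bar y_s\equiv\frac{1-\bar e_s}{2\eta},\tag{15}$$

and symmetrically for $b_s$. This is a convex combination, so by (14) it preserves the bounds of $B_r$. It is positive, and it differs by at most $0.12$ from a weighted average of $a'_s$ and $b_s$.

Consequently, as long as the round stays in $B_r$, the gates of the cells $s\le r$ are positive after the first pass. Their followers then have negative derivatives at zero. By (R2), nothing in these cells is removed.

### D.2 The First Three Passes

We show by induction over the visits that the first three passes stay in $B_r$ and have the following properties.

(a) *In each cell $s\le r$, the variables differ by at most 3. Those of cell $r$ are at most 3.* There are six gate updates per cell, and by (15) each extends the range by at most $0.12$. In particular, $e_r\ge0.999$ and $|\delta_s|\le0.01$ for every $s$.

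(b) *Every trigger other than $g_r$ stays at zero, with $\partial_{g_s}\ge\frac14$.* This follows from (11), since $|e_{s-1}-e_s|\le0.2$ for $s\ne r$.

(c) *From its first visit on, $0.38\le g_r\le0.62$.* Indeed, $\partial_{g_r}$ is negative at $0.38$ and positive at $0.62$.

(d) *All variables of a waiting cell are at most 40. One of its gates is left at zero by its visits in passes 2 and 3, with derivative $\partial\ge3$.*

To prove (d), assume by symmetry that $\chi_{s-r}=1$. Then $0\le u_s\le124$, and $u_s\ge76$ throughout passes 2 and 3. By (13), one pass raises the maximum of the cell by at most $12.53+0.13$. The maximum is therefore at most 15 during pass 1 and at most 40 through pass 3.

The first update of $b_s$ gives $b_s\le(18+15+1.3)/10<3.5$. As long as $b'_s\le3.5$, the derivative at $b_s=0$ in passes 2 and 3 is

$$u_s-9b'_s-a_s-F_s\ge76-31.5-40-1.3>3.$$

So $b_s$ is set to zero, and the bound on $b'_s$ persists. Removals only hold variables at zero and do not affect these upper bounds.

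### D.3 The Removals

Let $\boldsymbol z^0$ be the starting point of the round. For $\boldsymbol z\in B_r$, convexity gives

$$Q(\boldsymbol z^0)-Q(\boldsymbol z)\le\sum_j|\nabla_jQ(\boldsymbol z^0)|\,|z_j-z^0_j|=O(q\rho^{2r}).$$

To see the last bound, note that the cells $s<r$ contribute at most $n\epsilon_0/\eta$. Cell $r$ and $g_r$ contribute $O(\rho^{2r}/\eta)$, and each waiting cell contributes $O(\rho^{2r})$. The remaining variables do not move.

Since $H_{jj}\ge1$, a pass decreases $Q$ by at least $\|\boldsymbol p\|^2/2$. Every pass that ends in $B_r$ therefore has

$$\|\boldsymbol p\|=O(\sqrt q\,\rho^r).\tag{16}$$

As $n\ge q$, the threshold in (R3) is $O(\rho^r/\sqrt q)$.

The gates in (d) have $\nabla_jQ\ge3\rho^{r+q}=0.03\rho^r$. By (b), the triggers $g_s$ with $s\le r+1$ and $s\neq r$ satisfy the same bound. For large $q$, all these variables are removed by the end of pass 3, provided that the round lasts that long.

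After that, $g_r$ is the only trigger that can move. Each waiting cell has one gate fixed at zero, and (13) bounds the other by $(9\cdot210+200+1.3)/10<210$. Together with Section D.1, this shows that the whole round stays in $B_r$.

### D.4 The End of the Round

A variable has zero violation just after its visit. By (R4) and Lemma 4, each variable visited in the last pass has final violation at most $\|H\|\|\boldsymbol p\|=O(\sqrt n\,q\epsilon)$. This is at most $\epsilon_0$ for large $q$, because $\epsilon\le q^{-5}$ gives

$$n^{3/2}q\epsilon=O\big(\epsilon^{1/2}\log^{3/2}(1/\epsilon)\big),\qquad\text{whereas}\qquad\rho^{2N}\ge\epsilon^{1/4}.$$

Thus $|\nabla_jQ|\le\epsilon_0$ for every positive variable. The same holds for all variables of the cells $s\le r$, since they are active and a follower at zero has a nonpositive derivative.

In a cell $s\le r$, each of the four derivatives in (11) is therefore at most $\epsilon_0/\rho^s\le10\omega_{r-s}/n$ in absolute value. Their sum is $-2F_s$, so $|F_s|\le20\omega_{r-s}/n$. By (11), the four variables differ by $O(\omega_{r-s}/n)$. With (14), each of them satisfies

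$$|1-2\eta y|\le\big(0.75+O(1/n)\big)\omega_{r-s}\le\omega_{r+1-s}.$$

In particular, $|e_r|\le0.1$. By (a), the round has more than three passes, so the removals of Section D.3 did occur.

We now have $\partial_{g_r}>\frac14$, so the corresponding entry of $\nabla Q$ exceeds $\epsilon_0$. Hence $g_r=0$, and all $u_s$ vanish.

Finally, consider a waiting cell, and say that $b_s$ was removed. Each positive variable in it has $|\partial|\le1/n$. By (11),

$$b'_s\le\frac1{9n},\qquad a'_s\le a_s+\frac1{9n},\qquad a_s\le1.3+\frac2n.$$

All its variables are at most 2, so the final point is $(r+1)$-ready. ∎

## Appendix E. Proof of Lemma 6

We follow the round from the time at which the trigger has returned to zero for good. We show that the total force on the cells $s\le r$ then decays by no more than a factor $1-O(\eta)$ per pass, in an amortized sense.

**The starting time.** Let $k_0$ be the last pass of the round that ends with $g_r>0$. By Appendix D, $k_0\ge3$ and $k_0$ is not the last pass. When $g_r$ was updated in that pass, $\partial_{g_r}=0$ gave $e_r\ge0.39$. By (16), a pass changes $e_r$ by $O(q^{-1/2})$. Since the round ends with $e_r\le0.1$, it continues beyond pass $k_0+2$, and $e_r\ge0.3$ at the end of that pass. No trigger moves in pass $k_0+2$ or later.

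**Three estimates.** Let $\Pi$ be the orthogonal projection onto the vectors that are constant on each cell $s\le r$ and zero elsewhere. At the end of a pass, define

$$Y\equiv\|\Pi\nabla Q\|=\Big(\sum_{s\le r}\rho^{2s}F_s^2\Big)^{1/2},$$

and let $\nu$ be the 2-norm of the violations of the active cell variables. Consider only passes from $k_0+2$ on, and let $\boldsymbol\Delta$ be the displacement over any number of consecutive ones.

(i) *The displacement $\boldsymbol\Delta$ changes $Y$ by $O(\eta\|\boldsymbol\Delta\|)$.* By (12), with the triggers fixed, the vector $(\rho^sF_s)$ is an affine function of $\boldsymbol z_a+\boldsymbol z_b$. Its matrix has five nonzero diagonals, with entries $O(\eta)$.

(ii) *We have $\boldsymbol\Delta^TH\boldsymbol\Delta=\Omega(\|\boldsymbol\Delta-\Pi\boldsymbol\Delta\|^2)$.* On each cell, the first three terms of (10) form the Laplacian of the weighted path $a',a,b,b'$. Moreover, $\boldsymbol\Delta$ vanishes at one gate of each waiting cell and on all later cells.

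(iii) *A pass with displacement $\boldsymbol p$ ends with $\nu=O(\|\boldsymbol p\|)$.* The violation of a visited variable $j$ is at most $\sum_{j'}|H_{jj'}||p_{j'}|$. The submatrix of $H$ on the cell variables has absolute row sums $O(1)$.

At the end of pass $k_0+2$, (14), (16) and (iii) give

$$Y\ge\rho^rF_r\ge0.2\rho^r,\qquad\nu=O(\sqrt q\,\rho^r).\tag{17}$$

**A block of passes.** Start at the end of a pass with values $Y$ and $\nu$, and take the next $t$ passes of the round. Let $E$ be the sum of their squared displacement norms, so that $\|\boldsymbol\Delta\|\le\sqrt{tE}$.

At the starting point,

$$-\nabla Q^T(\boldsymbol\Delta-\Pi\boldsymbol\Delta)\le\nu\|\boldsymbol\Delta-\Pi\boldsymbol\Delta\|.$$

Indeed, in the cells $s\le r$ the violations equal $|\nabla_jQ|$. Elsewhere $\Pi\boldsymbol\Delta$ vanishes, only active variables move, and a variable at zero cannot decrease. Expanding $Q$ and using (ii), we obtain

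$$\tfrac12E\le Y\|\boldsymbol\Delta\|+\nu\|\boldsymbol\Delta-\Pi\boldsymbol\Delta\|-\tfrac12\boldsymbol\Delta^TH\boldsymbol\Delta\le Y\sqrt{tE}+O(\nu^2).$$

Hence $E=O(tY^2+\nu^2)$, and one of the $t$ passes has $\|\boldsymbol p\|^2=O(Y^2+\nu^2/t)$.

By (iii) and (i), there are absolute constants $t_0$ and $c_1\ge1$ with two properties.

- If at least $t_0$ passes remain, one of the next $t_0$ ends with $\nu'\le\nu/2+c_1Y$.
- Each of the next $t_0$ passes that belongs to the round ends with $Y'\ge Y-c_1\eta(Y+\nu)$.

**A potential function.** Put $Z\equiv Y-4c_1\eta\nu$ and $\alpha\equiv1-5c_1^2\eta$. For large $q$, we have $\alpha\ge\frac34$. At the end of the pass given by the first property,

$$Z'\ge\alpha Y-3c_1\eta\nu\ge\alpha Z.$$

If fewer than $t_0$ passes remain, the second property gives $Y'\ge\alpha Z$ at the end of the round.

By (17), initially $Z\ge0.1\rho^r$ for large $q$. Each block uses at least one pass. A round with $P$ passes therefore ends with $Y\ge0.1\rho^r\alpha^P$.

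On the other hand, Section D.4 shows that it ends with $Y\le\sqrt n\,\epsilon_0=\rho^{2N}/\sqrt n$. Thus $\alpha^P\le\rho^N$. Both $\log(1/\alpha)$ and $\log(1/\rho)$ are $\Theta(1/q)$, so $P=\Omega(N)$. ∎
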